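\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\js}{j^{\star}}

\title{Optimal Thresholds under Miscalibration: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predicted risk is usually turned into a treatment decision by comparing it with a threshold. Which threshold is best if the predictor may have calibration error up to $\alpha$? Rothblum and Yona found the thresholds that minimize worst-case regret, under both maximum and expected calibration error. For each measure, their proof reduces to extremal predictors, computes the worst-case regret of every threshold, and minimizes the resulting piecewise function.

We give a one-page proof, covering both measures, that needs none of these three steps. If $t$ is the risk at which treatment breaks even, then the proposed threshold never has regret above $\min\{\alpha,t,1-t\}$, while any threshold that makes different decisions can be made to suffer at least that much.
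\end{abstract}

\section{Introduction}

A clinician who is given a patient's predicted risk must decide whether to treat. The costs of the two kinds of mistake determine a break-even risk $t$, the \emph{therapeutic threshold} \cite{PK}. If the predictions are calibrated, it is optimal to treat above $t$. If they are only approximately calibrated, another threshold may be safer. Rothblum and Yona \cite{RY} proposed choosing it to minimize the worst-case \emph{regret}, the utility lost relative to the best threshold for the true distribution. Their main theorem gives this threshold in closed form, for maximum calibration error (MCE) and for expected calibration error (ECE).

\subsection{From the optimal regret to the optimal threshold}

Can we certify that a threshold is optimal without evaluating all of its competitors? We can, if we guess how much regret is unavoidable.

For example, let $t=0.05$ and $\alpha=0.08$, and suppose that the predictor reports $0.05$ for everyone. The true risk may be anywhere in $[0,0.13]$. Treating can therefore lose $0.05$, and not treating can lose $0.08$, so no threshold guarantees regret below $0.05$. For general $t$ and $\alpha$, the same example suggests the benchmark
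\[
r=\min\{\alpha,\;t,\;1-t\}.
\]
We make two contributions.

\textbf{(1) A direct proof for both calibration measures.} We show that $r$ separates the proposed threshold from all its competitors. The upper bound comes from averaging linear inequalities over the individuals on whom two thresholds disagree. It applies to arbitrary predictors, which removes both reductions to extremal predictors in \cite{RY}. The lower bound looks at just one prediction on which the two thresholds disagree. This removes the constrained maximizations in \cite{RY} and the region-by-region minimizations that follow them.

\textbf{(2) Exact optimality on the grid.} The model of \cite{RY} places predictions on a finite grid, but the calculations there optimize over continuous values. Our argument is exact on every such grid, for every $\alpha>0$, whether or not $t$ is a grid point. It also applies to continuous predictions.

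\textbf{Organization.} Section~\ref{sec:prelims} gives the definitions, and Section~\ref{sec:main} states the theorem and outlines the argument. Sections~\ref{sec:related} and~\ref{sec:discuss} cover earlier work and some consequences. The complete proof is in Appendix~\ref{app:proof}; it uses no outside results.

\section{Preliminaries}
\label{sec:prelims}

We work in the model of \cite{RY}.

\textbf{Risk predictors.} Fix $m\ge2$ and let $G_m=\{\frac1m,\dots,\frac{m-1}{m}\}$. A random individual has a prediction $p\in G_m$ and an outcome $y\in\{0,1\}$. The population, the predictor and the true risks matter only through the joint distribution of $(p,y)$, which we call an \emph{instance}. Every distribution on $G_m\times\{0,1\}$ can occur: take the prediction itself as the covariate.

\textbf{Classifiers.} A threshold $j\in[0,m]$ defines the \emph{rule} $h_j(v)=\one[v>j/m]$ on $G_m$, where $1$ means ``treat''. The rules are thus exactly the nondecreasing maps $G_m\to\{0,1\}$. They include \emph{treat all} and \emph{treat none}.

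\subsection{Calibration}

\begin{definition}[Calibration errors \cite{NCH}]
The maximum and expected calibration errors of an instance are
\[
\mathrm{MCE}=\max_{v:\,\Pr[p=v]>0}\bigl|\E[y\mid p=v]-v\bigr|,
\qquad
\mathrm{ECE}=\sum_{v}\bigl|\E[(y-p)\one_{p=v}]\bigr|.
\]
\end{definition}

Once a measure and a bound $\alpha>0$ are fixed, we call an instance \emph{admissible} if its error is at most $\alpha$. Let $A$ be an event determined by $p$. Summing over the predictions in $A$ shows that every admissible instance satisfies
\begin{equation}
\label{eq:cal}
\bigl|\E[(y-p)\one_A]\bigr|\le
\begin{cases}
\alpha\Pr[A] & \text{under MCE},\\
\alpha & \text{under either measure}.
\end{cases}
\end{equation}

\subsection{Net Benefit and regret}

Let $\js\in(0,m)$ be the therapeutic threshold in grid units, and put $t=\js/m$. The Net Benefit \cite{VE} of a rule $h$, in the symmetric form of \cite{RY}, is $U(h)/\min\{t,1-t\}$, where
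\[
U(h)=(1-t)\Pr[h(p)=1,\,y=1]-t\Pr[h(p)=1,\,y=0]=\E[(y-t)\,h(p)].
\]
The denominator depends on neither the rule nor the instance, so we drop it.\footnote{For $\js\in\{0,m\}$ the denominator vanishes and the Net Benefit is undefined. In terms of $U$ these cases are trivial: treat all (for $\js=0$) or treat none (for $\js=m$) is best on every instance.} Treating an individual is then worth $y-t$. The \emph{regret} of $h$ on an instance is $\max_{h'}U(h')-U(h)$, where $h'$ ranges over all rules. The \emph{cost} $c(h)$ is the supremum of the regret over admissible instances.

\section{Optimal thresholds under miscalibration}
\label{sec:main}

\begin{theorem}[Rothblum and Yona {\cite[Theorem 1]{RY}}]
\label{thm:main}
Let $m\ge2$, $\alpha>0$ and $\js\in(0,m)$. Under MCE and ECE respectively, the cost $c(h_j)$ is minimized over $j\in[0,m]$ by
\[
\hat j_{\mathrm{MCE}}=
\begin{cases}
\max\{0,\;2\js-\alpha m\} & \js<\alpha m,\\
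\js & \alpha m\le \js\le(1-\alpha)m,\\
\min\{m,\;2\js-(1-\alpha)m\} & \js>(1-\alpha)m,
\end{cases}
\]
and
\[
\hat j_{\mathrm{ECE}}=
\begin{cases}
\max\bigl\{0,\;(1+\alpha)m-\frac{\alpha m^2}{\js}\bigr\} & \js<\alpha m,\\
\js & \alpha m\le \js\le(1-\alpha)m,\\
\min\bigl\{m,\;\alpha m\cdot\frac{\js}{m-\js}\bigr\} & \js>(1-\alpha)m.
\end{cases}
\]
Where the first and last cases overlap, which requires $\alpha>1/2$, the first is used if $\js\le m/2$ and the last if $\js\ge m/2$.
\end{theorem}

\textbf{Remarks on the statement.} We have merged the five MCE cases of \cite{RY} into three, and specified the choice in the overlap, which is left open there.

We have also corrected a misprint. The arXiv statement has $\max\{1,\cdot\}$ in the first ECE case, whereas its proof arrives at $\max\{0,\cdot\}$. The latter is right. For $m=10$, $\js=1$ and $\alpha=0.3$, threshold $1$ has regret $0.3$ when $p\equiv0.1$ and $\E[y]=0.4$, while threshold $0$ never has regret above $t=0.1$. The printed formula becomes correct if one treats when $p\ge j/m$. Our proof covers that reading too, since it allows ties to be broken either way.

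\medskip
The proof, in Appendix~\ref{app:proof}, goes as follows.
\begin{enumerate}
\item By symmetry, we may assume that $t\le1/2$.
\item No rule ever gains more than $r$ over the proposed rule, by \eqref{eq:cal}.
\item Every other rule loses at least $r$ to treat all or to treat none on some admissible instance.
\end{enumerate}

\section{Further Related Work}
\label{sec:related}

\textbf{The original proof.} The problem and the formulas are due to Rothblum and Yona, and theirs is the only earlier proof of the theorem that we know. Our comparisons refer to Appendix~C of the arXiv version of \cite{RY}. The instances in our lower bound are adapted from their one- and two-valued extremal predictors; the saving is that we never need to show that these are extremal. Their route also gives expressions for the cost of suboptimal thresholds, which the theorem does not require and we do not derive.

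\textbf{Minimax-regret treatment choice.} For a patient whose risk is known only to lie in an interval, Manski \cite{M} showed that maximum regret is minimized by comparing the midpoint of the interval with $t$; see also \cite[Section 2.2]{DM}. The MCE threshold agrees with this prescription, applied to $[v-\alpha,v+\alpha]\cap[0,1]$ for each prediction $v$. Our constant instances use the endpoints of that interval, as his argument does.

\textbf{Calibration and regret.} It is known that the regret of the therapeutic threshold itself is controlled by the ECE \cite{KLST,HW}. Rossellini et al.\ \cite[Propositions 3.1 and 3.2]{RSBRW} prove bounds of this kind by replacing $t$ with the prediction on the event where two rules disagree. Our upper bound is that argument when $\hat j=\js$. When $\hat j\ne\js$, we add a shift for MCE and a rescaling for ECE. Kiyani et al.\ \cite{KHPR} study minimax decisions under weaker calibration guarantees for high-dimensional outcomes.

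\section{Discussion}
\label{sec:discuss}

The proof uses little of the model, and so it gives somewhat more than the theorem. First, the lower bound compares only with treat all and treat none. The same thresholds therefore minimize worst-case \emph{Clinical Harm}, the loss relative to the better of these two rules.

Second, the ECE upper bound invokes \eqref{eq:cal} only for events $\{p\in I\}$ with $I$ an interval. Hence $\hat j_{\mathrm{ECE}}$ remains optimal under the weaker assumption that the \emph{cutoff calibration error} $\sup_I|\E[(y-p)\one_{p\in I}]|$ of \cite{RSBRW} is at most $\alpha$.

Finally, the spacing and finiteness of the grid play no role. The proof works for any set of predictions in $(0,1]$ that contains a point $\le1/2$ and a point $\ge1/2$, provided that this set is also reflected in Part~1. Examples are $G_m\cup\{1\}$ and the whole interval. The prediction $0$ may be included if threshold $0$ is read as treat all.

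\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

Let $s$ be the claimed value of $\hat j/m$ before it is clipped to $[0,1]$. Say that a rule \emph{cuts at $s$} if it treats every $v>s$ and no $v<s$. Since $G_m\subset(0,1)$, the rule $h_{\hat j}$ cuts at $s$. With $r=\min\{\alpha,t,1-t\}$, it therefore suffices to show that any rule $\hat h$ that cuts at $s$ satisfies
\[
c(\hat h)\;\le\; r\;\le\; c(h)\qquad\text{for every rule } h\ne\hat h.
\]

\textbf{Part 1: Symmetry.} Replace $p,y,t,s$ by $1-p,1-y,1-t,1-s$, and each rule $h$ by $v\mapsto1-h(1-v)$. This preserves $r$ and both calibration errors. It changes each $U(h)$ to $U(h)-\E[y-t]$, so it preserves regret. It also preserves the middle case of each formula and exchanges the other two, because
\[
1-\bigl(2(1-t)-\alpha\bigr)=2t-(1-\alpha),
\qquad
1-\Bigl(1+\alpha-\frac{\alpha}{1-t}\Bigr)=\frac{\alpha t}{1-t}.
\]
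So assume that $t\le1/2$ and that we are in the first case ($r=t$) or the middle case ($r=\alpha$ and $s=t$). In both cases,
\begin{equation}
\label{eq:s}
s=t+r-\alpha\quad\text{under MCE},
\qquad
1-s=\frac{\alpha}{r}\,(1-t)\quad\text{under ECE}.
\end{equation}
In particular $s\le t$, since $r\le\alpha$.

\medskip
\textbf{Part 2: $c(\hat h)\le r$.} Fix an admissible instance and a rule $h$, and let $A$ be the event $h(p)\ne\hat h(p)$. Rules are nested, so either $h\le\hat h$ or $h\ge\hat h$.

If $h\le\hat h$, then $p\ge s$ on $A$, and the gain $U(h)-U(\hat h)$ is $\E[(t-y)\one_A]\le t$. This suffices if $r=t$. Otherwise $s=t$, and by \eqref{eq:cal} the gain is at most $\E[(p-y)\one_A]\le\alpha=r$.

If $h\ge\hat h$, then $p\le s$ on $A$, and the gain is $\E[(y-t)\one_A]$. Under MCE, \eqref{eq:cal} and \eqref{eq:s} bound it by
\[
\E[(y-p)\one_A]+(s-t)\Pr[A]\;\le\;(\alpha+s-t)\Pr[A]\;=\;r\Pr[A]\;\le\; r.
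\]
Under ECE, we use the inequality
\[
y-t\;\le\;\frac r\alpha\,(y-s).
\]
For $y=1$ it is an equality by \eqref{eq:s}, and for $y=0$ it follows from $\frac r\alpha s\le\frac r\alpha t\le t$. As $p\le s$ on $A$, the gain is at most $\frac r\alpha\,\E[(y-p)\one_A]\le r$, by \eqref{eq:cal}.

\medskip
\textbf{Part 3: $c(h)\ge r$ for $h\ne\hat h$.} Pick $v\in G_m$ with $h(v)\ne\hat h(v)$.

If $h$ treats $v$, then $v\le s\le t$. Take $p\equiv v$ and $\E[y]=\max\{0,v-\alpha\}$, which is admissible under both measures. Switching from $h$ to treat none gains $t-\E[y]\ge\min\{t,\alpha\}=r$.

If $h$ does not treat $v$, then $v\ge s$. Under MCE, take $p\equiv v$ and $\E[y]=\min\{1,v+\alpha\}$. This is admissible, and switching to treat all gains $\E[y]-t\ge\min\{1-t,\,s+\alpha-t\}=r$.

Under ECE, give a fraction $\mu=r/(1-t)\le1$ of the population prediction $v$ and outcome $1$. Give the rest a prediction $w\in G_m$ with $w\ge1/2$, and true risk $w$. The second group contributes zero to every term of the ECE, even if $w=v$, so
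\[
\mathrm{ECE}=\mu(1-v)\le\mu(1-s)=\alpha.
\]
Switching to treat all gains $\mu(1-t)=r$ on the first group, and loses nothing on the second because $w\ge t$. \qed

\end{document}
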